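# Apprenticeship Learning Using Reward-Free Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary policy can reproduce the values of any other policy, but it may have to randomize in every state. We show how to remove nearly all of this randomization without knowing anything about the rewards. Given a policy in a finite MDP and a number $m$, our algorithm draws a stationary policy that randomizes in at most $m$ states and whose occupancy measure is exactly unbiased. For every class of bounded rewards, the expected largest error in normalized value is at most the Rademacher complexity of the class at sample size $m$, times a logarithmic factor. For polynomial rates the factor is a constant. The bound does not depend on the size of the MDP or on its discount factor, and up to that factor it is optimal among reward-free methods. It follows that a reward class can be imitated in all MDPs with a bounded number of randomizations if and only if it is statistically learnable.

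## 1. Introduction

An apprentice must perform as well as an expert under a reward function that it is never shown (Abbeel & Ng, 2004). It knows only a class of rewards that contains the true one, so it has to hedge across that class. Hedging generally requires random behavior. This paper determines how much.

Early algorithms hedged with a mixed policy, which is a lottery over several complete policies (Abbeel & Ng, 2004; Syed & Schapire, 2008). Syed, Bowling & Schapire (2008) wanted an apprentice that is easier to describe and interpret. They used occupancy measures to replace any mixture by one stationary policy, and to write the learning problem as a linear program. Their conversion moves the randomness into the states: the resulting policy may toss a coin everywhere.

The classical remedies need a finite list of rewards. With $k$ known basis rewards, $k$ randomizations suffice (Ross, 1989; Altman, 1999), and none are needed if the MDP is atomless (Feinberg & Piunovskiy, 2019). The first bound is empty when the rewards span the whole space. This is typical of kernel methods, Lipschitz critics and the discriminators of adversarial imitation (Ho & Ermon, 2016). Without using the rewards, one can split a policy into a mixture of deterministic policies (Feinberg & Rothblum, 2012), but each component may behave quite differently from the original.

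Our first contribution is a rounding algorithm that never looks at a reward and is accurate for every reward class. It writes any policy as an exact mixture of stationary policies with at most $m$ randomizations each. A typical component approximates the original about as well as $m$ independent samples do in the worst case. In particular, an apprentice trained on $M$ samples of the expert's behavior needs to randomize in only $M$ states.

Our second contribution is a pair of converses. The rate is optimal among reward-free methods, up to the logarithmic factor. Even if the class is known, a number of randomizations independent of the MDP suffices at every accuracy exactly when the class has finite fat-shattering dimension at every scale.

The closest earlier work concerns approximation without dynamics. In a one-state MDP, sampling actions solves our problem. This is Maurey's method (Pisier, 1981). Reis & Rothvoss (2022) sharpen it for a given norm, and Kerdreux, Colin & d'Aspremont (2017) treat sums of sets. In a general MDP a sample is not an occupancy measure, because it violates the flow constraints. Bansal (2019) obtains concentration while preserving linear constraints, but his bounds deteriorate when the constraints are nearly as numerous as the variables, as they can be here.

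Our basic step is the Gaussian projection of Rothvoss (2017), applied within the flow constraints and iterated in the manner of Talagrand (1990). Most of the work lies in controlling its error over arbitrary infinite classes and over an unbounded number of iterations. Other borrowed techniques are credited where they are used.

## 2. Preliminaries

An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, known transition probabilities $\theta_{sas'}$, an initial distribution $\alpha$, and a discount factor $\gamma\in[0,1)$. Let $\mathcal Z=\mathcal S\times\mathcal A$ and $n=|\mathcal Z|$, and let $e_z$ be the unit vector at $z\in\mathcal Z$.

The *occupancy measure* of a policy $\pi$ is the probability vector

$$x^\pi_{sa}=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a).$$

The value of $\pi$ under a reward $R\in[-1,1]^{\mathcal Z}$ is $V_R(\pi)=R\cdot x^\pi$. Values are thus normalized to lie in $[-1,1]$.

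### 2.1. Counting Randomizations

Input policies may be stationary, mixed or history-dependent. A stationary policy takes action $a$ in state $s$ with probability $\pi_{sa}$. Its number of *randomizations* is

$$r(\pi)=\sum_s\big(|\{a:\pi_{sa}>0\}|-1\big).$$

Such a policy is deterministic outside a set of at most $r(\pi)$ states.

### 2.2. Reward Classes

A nonempty class $\mathcal R\subseteq[-1,1]^{\mathcal Z}$ defines a seminorm

$$\|w\|_{\mathcal R}=\sup_{R\in\mathcal R}|R\cdot w|\le\|w\|_1 .$$

Its worst-case *Rademacher complexity* is

$$\rho_N=\rho_N(\mathcal R)=\sup_{z_1,\dots,z_N}\ E\Big\|\frac1N\sum_{i=1}^N\omega_ie_{z_i}\Big\|_{\mathcal R},$$

where the $\omega_i$ are independent uniform signs and the points may repeat. We use the same definitions for function classes on other domains. Neither quantity changes when the class is replaced by its convex hull.

An average of $N+1$ terms is the mean of its leave-one-out averages, so $\rho_N$ is nonincreasing. Write $\hat x_N$ for the empirical distribution of $N$ independent draws from $x$. The usual symmetrization argument gives

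$$E\|\hat x_N-x\|_{\mathcal R}\le2\rho_N. \tag{1}$$

See Boucheron, Lugosi & Massart (2013) for this and the other standard probabilistic inequalities that we use.

## 3. The Linear Programming Approach

Let $\mathcal X$ be the set of vectors satisfying the *Bellman flow constraints*

$$\sum_ax_{sa}-\gamma\sum_{s',a}x_{s'a}\theta_{s'as}=(1-\gamma)\alpha_s\quad\text{for all }s,\qquad x\ge0. \tag{2}$$

**Theorem 1** (Puterman, 1994; Syed et al., 2008). *The occupancy measure of every policy lies in $\mathcal X$. Conversely, $x\in\mathcal X$ is the occupancy measure of any stationary policy that has $\pi_{sa}=x_{sa}/\sum_{a'}x_{sa'}$ wherever the denominator is positive.*

Let $\pi_x$ be such a policy, chosen to be deterministic in the remaining states, and put $r(x)=r(\pi_x)$.

Given an estimate $\hat x$ of the occupancy measure of the expert $\pi^E$, the LPAL algorithm of Syed et al. maximizes $\inf_{R\in\mathcal R}R\cdot(x-\hat x)$ over $\mathcal X$. Its benchmark is

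$$v^*=\max_\pi\ \inf_{R\in\mathcal R}\big(V_R(\pi)-V_R(\pi^E)\big).$$

We will round its solution, and for this we need to express $r$ geometrically. Let $\Lambda$ be the matrix of the equalities in (2). For $y\in\mathcal X$ define

$$L(y)=\{w:\Lambda w=0,\ \operatorname{supp}w\subseteq\operatorname{supp}y\}.$$

**Lemma 1.** *We have $\dim L(y)=r(y)$, and the entries of each $w\in L(y)$ sum to zero.*

*Proof.* Let $\mathcal S_y$ be the set of states with positive mass under $y$. By (2), the columns of $\Lambda$ indexed by $\operatorname{supp}y$ vanish outside the rows in $\mathcal S_y$. Choosing one supported action in each of these states gives a square submatrix $I-\gamma\Theta^\top$ with $\Theta$ substochastic, and this matrix is invertible. The columns therefore have rank $|\mathcal S_y|$, so

$$\dim L(y)=|\operatorname{supp}y|-|\mathcal S_y|=r(y).$$

The second claim holds because every column of $\Lambda$ sums to $1-\gamma$. □

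## 4. Main Theoretical Tools

This section studies a single rounding step. Fix $y\in\mathcal X$ with $d=r(y)\ge1$, and a step size $\sigma>0$. Give $L(y)$ the inner product

$$\langle w,w'\rangle_y=\sum_{z\in\operatorname{supp}y}\frac{w_zw'_z}{y_z},$$

and let

$$K(y)=\{w\in L(y):|w_z|\le y_z\text{ for all }z\}.$$

Cauchy–Schwarz and the definition of $K(y)$ give, respectively,

$$\|w\|_1\le\|w\|_y\ \text{ on }L(y),\qquad\|w\|_y^2\le\|w\|_1\le1\ \text{ on }K(y). \tag{3}$$

Let $g$ be a standard Gaussian vector in the Euclidean space $L(y)$, and let $p$ be the nearest-point projection onto $K(y)$. The step is

$$v=p(\sigma g).$$

Since $K(y)$ is symmetric, $v$ and $-v$ have the same distribution, so $Ev=0$. Also $y+v\in\mathcal X$ and $\operatorname{supp}(y+v)\subseteq\operatorname{supp}y$, so $r(y+v)\le d$.

We first show that the step removes a constant fraction of the randomizations. The proof uses the degrees-of-freedom calculation of Meyer & Woodroofe (2000).

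**Lemma 2.** *If $\|w\|_y\le\sigma\sqrt d/2$ for all $w\in K(y)$, then $E\,r(y+v)\le3d/4$. In particular, this holds when $\sigma=2/\sqrt d$.*

*Proof.* For $u\in K(y)$, let $J(u)$ be the subspace of vectors in $L(y)$ that vanish at every $z$ with $|u_z|=y_z$.

Take $h\in L(y)$ and $w\in J(p(h))$. For small $|t|$, the points $p(h)$ and $p(h)+tw$ have the same active constraints, and hence the same normal cone. It follows that $p(h+tw)=p(h)+tw$.

The map $p$ is 1-Lipschitz, so it is differentiable almost everywhere. Its derivative $Dp(h)$ is the identity on $J(p(h))$. Because projections are monotone, $\langle Dp(h)w,w\rangle_y\ge0$ for every $w$. Therefore $\operatorname{tr}Dp(h)\ge\dim J(p(h))$. Gaussian integration by parts now gives

$$\sigma\,E\dim J(v)\le\sigma\,E\operatorname{tr}Dp(\sigma g)=E\langle g,v\rangle_y\le\sqrt d\cdot\frac{\sigma\sqrt d}{2}.$$

So $E\dim J(v)\le d/2$.

The subspaces $L(y+v)$ and $L(y-v)$ of $L(y)$ intersect in $J(v)$. By Lemma 1,

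$$r(y+v)+r(y-v)\le d+\dim J(v).$$

The two terms on the left have equal expectations, which proves the bound. The last sentence of the lemma follows from (3). □

We will twice use the following comparison. If two centered Gaussian vectors have covariances $C\preceq C'$, then every convex function has at least as large an expectation under the second. To see this, add an independent Gaussian of covariance $C'-C$ and apply Jensen's inequality.

**Lemma 3.** *For every convex $\varphi:L(y)\to\mathbb R$, we have $E\varphi(v)\le E\varphi(2\sigma g)$. In particular, for all $w\in L(y)$,*

$$E\exp\langle w,v\rangle_y\le\exp\big(2\sigma^2\|w\|_y^2\big).$$

*Proof.* The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) says that a Lipschitz map $f$ with $Ef(g)=0$ satisfies

$$E\varphi(f(g))\le E\varphi\big(c\,Df(g)g'\big).$$

Here $g'$ is an independent copy of $g$ and $c=1.57\ldots<2$. Take $f(g)=p(\sigma g)$. Given $g$, the vector $c\,Df(g)g'$ is a centered Gaussian with covariance at most $4\sigma^2I$, so the comparison above applies. □

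The vector $g$ has only $d$ degrees of freedom, but it may be spread over arbitrarily many state-action pairs. The next lemma shows that, for any reward class, it is controlled by just $d$ points. Its proof is in the Appendix.

**Lemma 4.** *For every class $\mathcal R$ and integer $N\ge d$, we have $E\|g\|_{\mathcal R}\le7\sqrt N\rho_N$. Consequently, by Lemma 3, if $\sigma=2/\sqrt N$ then $E\|v\|_{\mathcal R}\le28\rho_N$.*

Adding these errors over all iterations is not always enough. If $\rho_N$ decays slowly, the sum grows without bound as the MDP grows. We handle the early iterations differently, by showing that they barely affect the distribution of a small sample.

**Lemma 5.** *Suppose $\Psi:\mathcal Z^N\to\mathbb R$ changes by at most $2/N$ when one argument is changed. Let $\Phi(y)$ be its mean under the product distribution $y^{\otimes N}$. Then*

$$E\Phi(y+v)\le\Phi(y)+2\sigma\sqrt N.$$

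*Proof.* Let $P=y^{\otimes N}$ and $Q=E(y+v)^{\otimes N}$, and let $v'$ be an independent copy of $v$. We use the second-moment method for mixtures (Ingster & Suslina, 2003). Since the entries of $v$ and $v'$ sum to zero,

$$\sum_{z\in\operatorname{supp}y}\frac{(y+v)_z(y+v')_z}{y_z}=1+\langle v,v'\rangle_y\ge0.$$

Hence

$$\mathrm{KL}(Q\|P)\le\ln\sum\frac{Q^2}{P}=\ln E\big(1+\langle v,v'\rangle_y\big)^N\le\ln Ee^{N\langle v,v'\rangle_y}\le2\sigma^2N^2.$$

For the last step, condition on $v'$, apply Lemma 3, and use $\|v'\|_y\le1$.

The bounded differences inequality gives $\ln E_Pe^{\lambda(\Psi-E_P\Psi)}\le\lambda^2/(2N)$. By the variational formula for relative entropy, for every $\lambda>0$,

$$E_Q\Psi-E_P\Psi\le\frac{2\sigma^2N^2}{\lambda}+\frac{\lambda}{2N}.$$

Take $\lambda=2\sigma N^{3/2}$. □

## 5. PAP Algorithm

The PAP (Perturb And Project) algorithm repeats the step of Section 4 until few randomizations remain. No reward appears in its input.

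**Algorithm 1** PAP algorithm

1. **Given:** $\mathcal S,\mathcal A,\theta,\alpha,\gamma$, an occupancy measure $x=x^\pi$, and an integer $m\ge1$.
2. Initialize $y=x$.
3. **While** $r(y)>m$:
   - Let $\sigma=2/\sqrt{r(y)}$.
   - Let $\tilde y_z=y_z+\sigma\sqrt{y_z}\,\xi_z$, where the $\xi_z$ are independent standard Gaussians.
   - Replace $y$ by the solution $y'$ of
   $$\min_{y'}\sum_{z\in\operatorname{supp}y}\frac{(y'_z-\tilde y_z)^2}{y_z}\quad\text{such that}\quad y'\in\mathcal X,\ \ y'\le2y.$$
4. **Return:** the stationary policy $\Pi=\pi_y$.

The feasible set of this program is $y+K(y)$, and the orthogonal projection of $\tilde y-y$ onto $L(y)$ is distributed as $\sigma g$. So each iteration is exactly the step analyzed above.

**Theorem 2.** *For every MDP, policy $\pi$ and $m\ge1$, the PAP algorithm halts almost surely, and its output has the following properties.*

*(a) $r(\Pi)\le m$, $\operatorname{supp}x^\Pi\subseteq\operatorname{supp}x^\pi$, and $Ex^\Pi=x^\pi$.*

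*(b) For every reward $R\in[-1,1]^{\mathcal Z}$ and every $\epsilon>0$,*

$$\Pr\big(|V_R(\Pi)-V_R(\pi)|>\epsilon\big)\le3e^{-\epsilon\sqrt m/32}.$$

*(c) For every convex function $\varphi$ on probability vectors that is 1-Lipschitz in $\|\cdot\|_1$, and every $N\ge1$,*

$$E\varphi(x^\Pi)\le E\varphi(\hat x_N)+110\sqrt{N/m},$$

*where $\hat x_N$ is the empirical distribution of $N$ draws from $x^\pi$.*

*(d) For every class $\mathcal R\subseteq[-1,1]^{\mathcal Z}$,*

$$E\sup_{R\in\mathcal R}|V_R(\Pi)-V_R(\pi)|\ \le\ \min\Big\{224\sum_{j\ge0}\rho_{2^jm},\ \ 448\,\rho_m\log_2\frac2{\rho_m}\Big\}.$$

*Proof.* Let $y_t$ be the iterate after $t$ iterations, and let $d_t=r(y_t)$. The sequence $d_t$ is nonincreasing.

Fix $q>0$. By Lemma 2, each iteration that starts with $q<d_t\le2q$ decreases $d_t$ by at least $q/4$ in conditional expectation. Together these iterations decrease it by at most $2q$. Therefore

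$$E\big[\text{number of iterations with }q<d_t\le2q\big]\le8. \tag{4}$$

The same bound holds for the remaining iterations, conditionally on any history. We apply it with $q=2^jm$ for $j\ge0$. Since $d_0\le n$, the expected total number of iterations is finite.

*(a)* The iterates form a bounded martingale with shrinking supports, and the algorithm stops only when $r(y)\le m$.

*(b)* Let $\Delta=V_R(\Pi)-V_R(\pi)$, and let $W=\sum_t1/d_t$, summed over the iterations performed. By (3), the functional $w\mapsto R\cdot w$ has norm at most 1 on $L(y_t)$. So by Lemma 3, the step $v$ taken from $y_t$ satisfies

$$E\big[e^{2\lambda R\cdot v}\mid y_0,\dots,y_t\big]\le e^{32\lambda^2/d_t}.$$

The associated nonnegative supermartingale gives $Ee^{2\lambda\Delta-32\lambda^2W}\le1$. By Cauchy–Schwarz,

$$Ee^{\lambda\Delta}\le\big(Ee^{32\lambda^2W}\big)^{1/2}.$$

By (4), the part of $W$ from any iteration onward has conditional expectation at most $\sum_{j\ge0}8/(2^jm)=16/m$. Bound $W^k$ by $k!$ times the sum of products over indices $t_1\le\dots\le t_k$, and sum out the last index repeatedly. This gives $EW^k\le k!\,(16/m)^k$, and hence $Ee^{mW/32}\le2$. Now take $\lambda=\pm\sqrt m/32$ and apply Markov's inequality.

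*(c)* Let $\Psi(z_1,\dots,z_N)=\varphi\big(\frac1N\sum_ie_{z_i}\big)$, which satisfies the hypothesis of Lemma 5. Then $\Phi(x)=E\varphi(\hat x_N)$, and Jensen's inequality gives $\varphi(y)\le\Phi(y)$ for every $y$.

By Lemma 5, an iteration increases $\Phi$ by at most $4\sqrt{N/d_t}$ in conditional expectation. By (4), the expected total increase is at most

$$\sum_{j\ge0}32\sqrt{\frac N{2^jm}}\le110\sqrt{\frac Nm}.$$

*(d)* The left side is $E\|x^\Pi-x\|_{\mathcal R}$. By Lemma 4 with $N=d_t$, an iteration with $d_t>2^jm$ moves the iterate by at most $28\rho_{2^jm}$ in conditional expectation. The first bound follows from (4) and the triangle inequality.

For the second bound we may assume $\rho_m>0$, since otherwise every reward in the class is zero. Let

$$\ell=\lceil2\log_2(1/\rho_m)\rceil,\qquad q=2^\ell m,$$

and let $y^\circ$ be the first iterate with at most $q$ randomizations. The step sizes do not depend on $m$, so $y^\circ$ is distributed as the final iterate of PAP run with parameter $q$. Apply (c) to that run, with $\varphi(y)=\|y-x\|_{\mathcal R}$ and $N=m$. Using (1),

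$$E\|y^\circ-x\|_{\mathcal R}\le2\rho_m+110\cdot2^{-\ell/2}\le112\rho_m.$$

At most $8\ell$ iterations remain in expectation, and each contributes at most $28\rho_m$. The total is at most

$$(112+224\ell)\rho_m\le448\,\rho_m\log_2(2/\rho_m).$$

□

By (4), the algorithm solves $O(\log n)$ convex quadratic programs in expectation, each with at most $n$ variables. We treat these programs as solved exactly. The Gaussian noise is used only during rounding, and the policy that is deployed is one fixed stationary policy.

Table 1 lists what the first bound in (d) gives for some standard classes. The same algorithm serves every row. Part (b) adds that, for the single true reward, $O(\epsilon^{-2}\log^2(2/\delta))$ randomizations suffice with probability $1-\delta$, however large the class is.

*Table 1. Randomizations sufficient for expected uniform error $\epsilon$.*

| Reward class | $\rho_m$ | Randomizations |
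|---|---|---|
| Convex hull of $k\ge2$ rewards | $O(\sqrt{\log k/m})$ | $O(\epsilon^{-2}\log k)$ |
| Convex hull of indicators of VC dimension $D\ge1$ | $O(\sqrt{D/m})$ | $O(\epsilon^{-2}D)$ |
| Linear, with weights and features in a Hilbert unit ball | $O(1/\sqrt m)$ | $O(\epsilon^{-2})$ |
| 1-Lipschitz in features from $[0,1]^p$, $p\ge3$ | $O_p(m^{-1/p})$ | $O_p(\epsilon^{-p})$ |

### 5.1. Rounding an Apprentice Policy

Suppose we have $M$ independent draws from the expert's occupancy measure. One such draw is obtained by stopping a demonstration at a geometric time.

**Corollary 1.** *Run LPAL on the empirical distribution of the draws, and then run PAP with $m=M$. The resulting stationary policy has at most $M$ randomizations and satisfies*

$$E\inf_{R\in\mathcal R}\big(V_R(\Pi)-V_R(\pi^E)\big)\ge v^*-452\,\rho_M\log_2(2/\rho_M).$$

*Proof.* The LPAL objective differs everywhere from its population version by at most $\|\hat x-x^{\pi^E}\|_{\mathcal R}$. By (1), its maximizer falls short of $v^*$ by at most $4\rho_M$ in expectation. Add the error in Theorem 2(d). □

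So in the worst case, rounding costs about as much as the sampling error that the apprentice has already incurred.

### 5.2. Deterministic Policies

The last randomizations cannot always be removed, as a one-state MDP shows. They can be removed when no single state is likely to be reached. Let $\tau_s$ be the time of the first visit to $s$, with $\gamma^\infty=0$.

**Theorem 3.** *Suppose that $E\gamma^{\tau_s}\le1/(2m)$ for every state $s$ and every stationary policy. Run PAP with $\sigma=2/\sqrt{\max\{r(y),m\}}$ until $r(y)=0$. The output $\Pi$ is a deterministic stationary policy with $Ex^\Pi=x^\pi$. For every class $\mathcal R$,*

$$E\sup_{R\in\mathcal R}|V_R(\Pi)-V_R(\pi)|\le448\,\rho_m\log_2(4m/\rho_m).$$

*Proof.* Theorem 2 covers the run until $r(y)\le m$. Suppose now that $1\le d=r(y)\le m$, and let $w\in K(y)$.

By Theorem 1, $y+w$ is the occupancy measure of a stationary policy that agrees with $\pi_y$ outside the states where $\pi_y$ randomizes. There are at most $d$ such states. Couple the two policies until the first time $\tau$ at which one of these states is reached. With (3), this gives

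$$\|w\|_y^2\le\|w\|_1\le2E\gamma^\tau\le d/m=\sigma^2d/4.$$

So Lemma 2 still applies, and so does (4). At most $8\log_2(2m)$ further iterations are needed in expectation. Each has mean zero and contributes at most $28\rho_m$, by Lemma 4 with $N=m$. Adding the bound of Theorem 2(d) completes the proof. □

## 6. Lower Bounds and Learnability

To compare different MDPs, fix a nonempty class $\mathcal F$ of functions from a set $\Omega$ to $[-1,1]$. Labeling the state-action pairs of an MDP by points of $\Omega$ turns $\mathcal F$ into a reward class $\mathcal R$ with $\rho_N(\mathcal R)\le\rho_N(\mathcal F)$. This inequality also holds for a *signed* labeling, in which each pair carries a sign that multiplies its reward.

### 6.1. Reward-Free Methods

**Theorem 4.** *Consider any randomized method that, without seeing the rewards, maps an MDP and a policy to a stationary policy $\Pi$ with $r(\Pi)\le m$. For every $\mathcal F$ there are an MDP, a policy $\pi$ and a signed labeling such that*

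$$E\sup_{R\in\mathcal R}|V_R(\Pi)-V_R(\pi)|\ge\tfrac12\rho_{m+1}(\mathcal F).$$

*Proof.* Let $N=m+1$, and assume $\rho_N(\mathcal F)>0$. Choose points $z_1,\dots,z_N\in\Omega$ whose Rademacher average is at least $0.9\rho_N(\mathcal F)$.

Take one state with $n\ge N$ actions, and let $\pi$ be uniform. Independently give each action $a$ the signed label $X_a=\omega_ae_{z_{j_a}}$, where $\omega_a$ is a uniform sign and $j_a$ is uniform in $\{1,\dots,N\}$.

The output is independent of the labels and uses at most $N$ actions. Averaging over permutations of the labels of $N$ actions that contain its support, Jensen's inequality gives

$$E\Big\|\sum_a\Pi_aX_a\Big\|_{\mathcal F}\ge E\Big\|\frac1N\sum_{a=1}^NX_a\Big\|_{\mathcal F}.$$

On the right, keep only the first occurrence of each index $j$. Dropping terms with independent signs cannot increase the expectation. Every index occurs with the same probability, which is at least $1-1/e$. Applying Jensen's inequality to the random set of occurring indices, the right side is at least

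$$0.9(1-1/e)\rho_N(\mathcal F)>0.56\,\rho_N(\mathcal F).$$

Finally, $E\|\frac1n\sum_aX_a\|_{\mathcal F}\to0$ as $n\to\infty$. For large $n$ the claimed bound therefore holds on average over labelings, and hence for one of them. □

### 6.2. Arbitrary Methods

Let $m_{\mathcal F}(\epsilon)$ be the least $m$ with the following property. In every finite MDP labeled by $\Omega$, every policy is matched to within $\epsilon$, on all of $\mathcal F$, by a stationary policy with at most $m$ randomizations. The matching policy may depend on $\mathcal F$ and on the labeling.

Points $z_1,\dots,z_D$ are *$t$-shattered* if there are levels $h_i$ such that, for every choice of signs $\omega_i$, some $f\in\mathcal F$ has $\omega_i(f(z_i)-h_i)\ge t$ for all $i$. The *fat-shattering dimension* $\mathrm{fat}(t)$ is the supremum of such $D$. Its finiteness at every scale characterizes distribution-free uniform convergence (Alon et al., 1997), which is what we mean by learnability.

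**Theorem 5.** *There are absolute constants $c,C>0$ such that, for every $\mathcal F$ and $\epsilon\in(0,1]$,*

$$\frac{\mathrm{fat}(2\epsilon)}2-1\ \le\ m_{\mathcal F}(\epsilon)\ \le\ C\,\big(1+\mathrm{fat}(t)\big)\frac{\log(2/t)}{t^2},\qquad t=\frac{c\,\epsilon}{\log(2/\epsilon)}.$$

*In particular, $m_{\mathcal F}(\epsilon)$ is finite for every $\epsilon$ if and only if $\mathrm{fat}(t)$ is finite for every $t$.*

*Proof.* For the lower bound, label the $D$ actions of a one-state MDP by a $2\epsilon$-shattered set, and let $x$ be uniform. If $y$ has at most $D/2-1$ randomizations, then it uses at most $D/2$ actions, so $\|y-x\|_1\ge1$. Let $f^+$ and $f^-$ realize the sign pattern of $y-x$ and its opposite. Then

$$(f^+-f^-)\cdot(y-x)\ge4\epsilon,$$

so one of these two rewards has error at least $2\epsilon$.

For the upper bound we use Theorem 1 of Mendelson & Vershynin (2003). It states that, for absolute constants $c_1,C_1$, any probability measure and any $u\in(0,1)$, the class $\mathcal F$ has an $L_2$ cover of radius $u$ and size at most $(2/u)^{C_1\mathrm{fat}(c_1u)}$. Applying this to empirical measures, and using the maximal inequality for finite classes, gives

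$$\rho_m(\mathcal F)\le u+\sqrt{\frac{2\ln2+2C_1\,\mathrm{fat}(c_1u)\ln(2/u)}{m}}.$$

Let $u$ be a small enough constant multiple of $\epsilon/\log(2/\epsilon)$, and let $m$ be the least integer for which the square root is at most $u$. By Theorem 2(d), the expected error of PAP is at most $\epsilon$. Some outcome therefore has error at most $\epsilon$. □

The lower bound also shows that the last two rows of Table 1 have the optimal dependence on $\epsilon$, even for methods that know the class. Any $D$ orthonormal feature vectors are $D^{-1/2}$-shattered by linear rewards, and a grid of spacing $2t$ is $t$-shattered by Lipschitz rewards.

## 7. Conclusion and Future Work

Syed, Bowling & Schapire showed that a mixture can be collapsed into a single stationary policy. We have shown that this policy can then be made deterministic in all but a few states, without any knowledge of the rewards. The number of exceptions is governed by the statistical complexity of the reward class, whatever the dynamics or the horizon.

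The proof of Theorem 2 uses only the fact that $\mathcal X$ is an affine section of a simplex. With $r(y)$ read as $\dim L(y)$, it applies to any system of linear equations on probability vectors.

Some questions remain. We do not know whether the logarithm in Theorem 2(d) is necessary for classes with irregular rates, or whether the tail in Theorem 2(b) can be made Gaussian for this algorithm. Our constants are not optimized, and we have not tested the algorithm empirically. Like LPAL, it requires known dynamics and a fixed initial distribution. A version that needs only a simulator would be valuable.

## 8. Appendix

Here we prove Lemma 4. We first record that Gaussian multipliers cost only a constant factor over signs in the worst case.

**Lemma 6.** *For any points $z_1,\dots,z_N$ and independent standard Gaussians $\xi_i$,*

$$E\Big\|\sum_i\xi_ie_{z_i}\Big\|_{\mathcal R}\le2\sqrt2\,N\rho_N.$$

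*Proof.* Condition on the values $|\xi_i|$. Let $k_i=\lceil\xi_i^2\rceil$ and $k=\sum_ik_i$, so that $k\ge N$ almost surely. Let the $S_i$ be independent sums of $k_i$ uniform signs. Khinchin's inequality (Szarek, 1976) gives

$$E|S_i|\ge\sqrt{k_i/2}\ge|\xi_i|/\sqrt2.$$

By the contraction principle and then Jensen's inequality,

$$E\Big\|\sum_i\omega_i|\xi_i|e_{z_i}\Big\|_{\mathcal R}\le\sqrt2\,E\Big\|\sum_iS_ie_{z_i}\Big\|_{\mathcal R}\le\sqrt2\,k\rho_k\le\sqrt2\,k\rho_N.$$

Finally, $Ek\le2N$. □

The main argument represents most of $g$ as an average of Gaussian vectors supported on $N$ points. What is left over is a smaller vector of the same kind. This truncation scheme is adapted from Haagerup & Musat (2007).

*Proof of Lemma 4.* Throughout, $z$ ranges over $\operatorname{supp}y$ and $|\cdot|$ is the Euclidean norm on $\mathbb R^d$.

Choose an orthonormal basis of $L(y)$, and let $b_z\in\mathbb R^d$ list the $z$th entries of the basis vectors. Then $\sum_zb_zb_z^\top/y_z=I$, and $g_z=b_z\cdot G$ for a standard Gaussian $G\in\mathbb R^d$. Define the probability vector

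$$\nu_z=\frac12\Big(y_z+\frac{|b_z|^2}{d\,y_z}\Big).$$

Call a family $u=(u_z)$ of vectors in $\mathbb R^d$ *admissible* if

$$\sum_z\nu_zu_zu_z^\top\preceq I\qquad\text{and}\qquad|u_z|^2\le N\ \text{ for all }z.$$

Define a seminorm on families by

$$\Gamma(u)=E\Big\|\sum_z\nu_z(u_z\cdot G)\,e_z\Big\|_{\mathcal R},$$

and let $\Gamma^*<\infty$ be its maximum over admissible families.

Since $\nu_z\ge y_z/2$ and $\nu_z^2\ge|b_z|^2/d$, the family $u_z=b_z/(\sqrt2\,\nu_z)$ is admissible. Hence

$$E\|g\|_{\mathcal R}\le\sqrt2\,\Gamma^*. \tag{5}$$

Now fix any admissible $u$. Draw $Z_1,\dots,Z_N$ from $\nu$, independently of each other and of $G$. Let $U$ be the $N\times d$ matrix whose $i$th row is $u_{Z_i}/\sqrt N$. Admissibility gives

$$E(U^\top U)^2=\frac1NE\big[|u_{Z_1}|^2u_{Z_1}u_{Z_1}^\top\big]+\frac{N-1}N\big(Eu_{Z_1}u_{Z_1}^\top\big)^2\preceq2I, \tag{6}$$

$$E\big[((UU^\top)^2)_{ii}\mid Z_i=z\big]\le\frac{|u_z|^4+(N-1)|u_z|^2}{N^2}\le2. \tag{7}$$

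Obtain $B$ from $U$ by replacing each singular value $t$ with $\min\{t,1\}$, and let $T=U-B$. Since $\max\{t-1,0\}\le t^2/4$,

$$T^\top T\preceq\frac{(U^\top U)^2}{16},\qquad TT^\top\preceq\frac{(UU^\top)^2}{16}. \tag{8}$$

Let $T_i$ be the $i$th row of $T$, and put

$$u'_z=\sqrt N\,E[T_i\mid Z_i=z].$$

Truncation commutes with permutations of the rows, so $u'_z$ does not depend on $i$. Jensen's inequality and (6)–(8) give

$$\sum_z\nu_zu'_zu_z'^\top\preceq E\,T^\top T\preceq\frac I8,\qquad|u'_z|^2\le N\,E\big[(TT^\top)_{ii}\mid Z_i=z\big]\le\frac N8.$$

Thus $\sqrt8\,u'$ is admissible, and $\Gamma(u')\le\Gamma^*/\sqrt8$.

It remains to bound $\Gamma(u-u')$. By the definition of $u'$,

$$\sum_z\nu_z\big((u_z-u'_z)\cdot G\big)e_z=\frac1{\sqrt N}\,E\Big[\sum_{i=1}^N(BG)_i\,e_{Z_i}\ \Big|\ G\Big].$$

Given the $Z_i$, the vector $BG$ is a centered Gaussian with covariance $BB^\top\preceq I$. Jensen's inequality, the Gaussian comparison of Section 4 and Lemma 6 therefore give

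$$\Gamma(u-u')\le2\sqrt2\,\sqrt N\rho_N.$$

Adding the two bounds and maximizing over $u$,

$$\Gamma^*\le2\sqrt2\,\sqrt N\rho_N+\Gamma^*/\sqrt8.$$

Combining this with (5),

$$E\|g\|_{\mathcal R}\le\frac4{1-1/\sqrt8}\sqrt N\rho_N\le7\sqrt N\rho_N.$$

□
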